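# Support Recovery Beyond the Donoho–Tanner Threshold via Extrapolated Stability Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability selection ranks features by how often the Lasso selects them on random subsamples. Top-k stability selection pools these frequencies over several tuning parameters, on the grounds that no single parameter reveals every relevant feature. This raises two questions: How much information do the selection frequencies contain? Which score extracts it?

In this paper, we study both questions for the ordinary Lasso under Gaussian design, with sample size proportional to dimension. We derive the joint limit law of the selection probabilities and the optimal score on any finite grid of penalties and subsample sizes. Our main result is that, for every sparse sub-Gaussian distribution of the coefficients, this score recovers the support from noiseless data strictly below the Donoho–Tanner threshold, where $\ell_1$ minimization fails even on the full sample. The fits are unweighted and non-adaptive, and their tuning parameters may lie in an arbitrarily small window. For $s$ Gaussian coefficients among $p$, with $s/p$ small, about $s\log(p/s)$ samples suffice. In comparison, $\ell_1$ minimization needs $2s\log(p/s)$, and we prove that top-k stability selection needs $4s\log(p/s)$. Finally, we show that with noisy data the selection probabilities are always strictly less informative than Bayes message passing.

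## 1 Introduction

Risk prediction models are often built from few labeled patients and many candidate features. Stability selection [14] chooses among the features by refitting a sparse model on random half-samples. It scores each feature by its largest selection probability over a grid of penalties. Zhou, Sun, Liu, Hu and Ye [23] argued that the evidence for a feature can be spread over several penalties, and replaced the maximum by the mean of the $k$ largest probabilities. Their analysis, like those in [14, 15, 19], bounds the expected number of false positives. It does not say how many true features can be found, or whether another function of the same probabilities would find more.

There is a natural reason to expect little. Under Gaussian design, $\ell_1$ minimization has a sharp sample size threshold, the Donoho–Tanner threshold [7, 8]. Below it, no penalty gives the Lasso full power [20], and a fit on half of the data is worse off still. The methods known to cross the threshold change the estimator or feed one fit into the next. Examples are approximate message passing (AMP) with nonconvex or Bayes denoisers [3, 6] and reweighted $\ell_1$ minimization [12]. Stability selection does neither.

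Exact asymptotics for stability selection have been predicted by the replica method [17, 21]. The closest rigorous results are those of Clarté et al. [5] and Koriyama et al. [13], who characterize the correlation between fits on overlapping subsamples. The latter paper also finds that tuning the subsample size together with the penalty can lower prediction risk. For ridge regression, subsampling is known to act as additional regularization [18]. To our knowledge, it has not been shown that subsampling can improve the recovery threshold of the Lasso.

We show that it can, when the selection probabilities are combined with weights of both signs. Our contributions are the following:

- **Recovery beyond the threshold:** For every sparse sub-Gaussian coefficient distribution, a bounded number of ordinary Lasso fits recovers all but an arbitrarily small fraction of the support, strictly below the Donoho–Tanner threshold.
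- **The information in the selection probabilities:** Every open window of penalties and subsample fractions carries the same information. It is at least that of the best full-sample Lasso. With noise, it is strictly less than that of Bayes-AMP.
- **The exact threshold of top-k scores:** On half-samples, scores that increase with the selection probabilities need exactly twice the Donoho–Tanner sample size.

The limit law extends the pairwise results of [5, 13] by the method of Bayati and Montanari [1]. The main new step is an analytic continuation. We expand the noise in the selection probabilities over trees, in the spirit of the expansions of AMP in [16]. An argument modeled on Hardy's uncertainty principle [11] then shows that the Lasso fits determine estimators outside the Lasso family.

Section 2 describes the setting. Section 3 presents the method and the theorems, and Section 4 works out the sparse limit. Section 5 concludes, and the proofs are in the appendices.

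## 2 Motivating Application

The simulation in [23] applies the Lasso to 100 samples of 1000 independent Gaussian features, of which 50 have nonzero Gaussian coefficients. We study the large-scale limit of experiments of this kind. Let

$$y=X\beta+z,\qquad X\in\mathbb R^{n\times p},\qquad n/p\to\delta\in(0,\infty).$$

The entries $X_{ij}\sim\mathcal N(0,1/n)$, $z_i\sim\mathcal N(0,\sigma^2)$ and $\beta_j\sim\pi$ are all independent, and $\sigma\ge0$. Throughout, $B\sim\pi$ is sub-Gaussian, $\varepsilon=P(B\ne0)\in(0,1)$, and $Z\sim\mathcal N(0,1)$ is independent of $B$. The support is $S=\{j:\beta_j\neq0\}$. A selected set $\hat S$ makes $|\hat S\triangle S|$ errors.

Let $\eta(x;\theta)=\operatorname{sign}(x)(|x|-\theta)_+$, and put

$$T(\alpha)=\mathbb E\,\eta(Z;\alpha)^2,\qquad M(\alpha)=(1-\varepsilon)T(\alpha)+\varepsilon(1+\alpha^2),\qquad \delta_{\rm DT}=\min_{\alpha\ge0}M(\alpha).$$

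When $\sigma=0$, $\ell_1$ minimization recovers $\beta$ for $\delta>\delta_{\rm DT}$ and fails for $\delta<\delta_{\rm DT}$. As $\varepsilon\to0$, $\delta_{\rm DT}\sim2\varepsilon\log(1/\varepsilon)$ [6, 7, 8].

## 3 Extrapolated Stability Selection

### 3.1 Algorithm

A *tuning pair* is $a=(\lambda,\rho)\in(0,\infty)\times(0,1)$. A *fit* at $a$ draws a uniformly random set $I$ of $\lfloor\rho n\rfloor$ samples and computes

$$\hat\beta\in\arg\min_b\ \frac1{2\rho}\|y_I-X_Ib\|^2+\lambda\|b\|_1 .$$

The selection probability of feature $j$ and its signed version are

$$\Pi_j^a=P^*(\hat\beta_j\ne0),\qquad \bar\Pi_j^a=\mathbb E^*\operatorname{sign}(\hat\beta_j),$$

where $*$ refers to the subsampling. The top-k score of [23] takes $\rho=1/2$ and averages the $k$ largest $\Pi_j^a$ over a finite grid $\Lambda$.

To each pair $a$ we attach the solution $\tau=\tau_a>0$, $\theta=\theta_a>0$ of

$$(3.1)\qquad \rho\tau^2=\sigma^2+\frac1\delta\,\mathbb E\big(\eta(B+\tau Z;\theta)-B\big)^2,\qquad \lambda=\theta\Big(1-\frac{\kappa}{\rho\delta}\Big),$$

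where $\kappa=\kappa_a=P(|B+\tau Z|>\theta)$. For two pairs, possibly equal, let $K_{ab}$ be the fixed point of

$$(3.2)\qquad \Psi_{ab}(k)=\sigma^2+\frac1\delta\,\mathbb E\big[(\eta(B+H;\theta_a)-B)(\eta(B+H';\theta_b)-B)\big].$$

Here $(H,H')$ is centered Gaussian and independent of $B$, with variances $\tau_a^2,\tau_b^2$ and covariance $k$. Equation (3.2) is the squared-loss form of the system in [13]. Appendix A shows that both solutions exist and are unique, and that $v_a=\tau_a^2-K_{aa}\ge(1-\rho)\tau_a^2$.

Define the link functions

$$\psi_a(x)=P(|x+\sqrt{v_a}Z|>\theta_a),\qquad \chi_a(x)=\mathbb E\operatorname{sign}\eta(x+\sqrt{v_a}Z;\theta_a).$$

The first increases strictly with $|x|$ and the second with $x$. Let $w$ attain

$$q(\Lambda)=\min\Big\{w^TKw:\ \sum_{a\in\Lambda}w_a=1\Big\}.$$

These are stacking weights [2] without the nonnegativity constraint. The *extrapolated stability score* is

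$$(3.3)\qquad \mathcal S(j)=\Big|\sum_{a\in\Lambda}w_a\,\chi_a^{-1}(\bar\Pi_j^a)\Big|.$$

Its *unsigned version* uses the nonnegative inverse $\psi_a^{-1}(\Pi_j^a)$ instead. Each inverse is set to zero where it is undefined.

**Algorithm 1** Extrapolated Stability Selection

**Input:** data $(X,y)$, grid $\Lambda$, iteration number $m$, threshold
**Output:** selected set $\hat S$

1. For each $a\in\Lambda$, compute $m$ fits and estimate $\bar\Pi_j^a$ by the average sign.
2. Compute the links $\chi_a$ and the weights $w$.
3. Select the features whose score (3.3) exceeds the threshold.

### 3.2 Theoretical Analysis

We first identify what the selection probabilities measure.

**THEOREM 3.1. (LIMIT LAW)** *Let $\Lambda$ be a finite grid.*

*(a) The matrix $K$ is positive semidefinite. Let $G\sim\mathcal N(0,K)$ be independent of $B$, and let $Y_a=B+G_a$. The empirical distribution over $j$ of $\big(\mathbf 1\{\beta_j\ne0\},(\Pi_j^a,\bar\Pi_j^a)_{a\in\Lambda}\big)$ converges weakly, in probability, to the law of*

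$$\big(\mathbf 1\{B\ne0\},(\psi_a(Y_a),\chi_a(Y_a))_{a\in\Lambda}\big).$$

*(b) For fits $\hat\beta,\hat\beta'$ at $a=(\lambda,\rho)$ and $b$ on independent subsamples, in probability,*

$$\frac{\|\hat\beta\|_0}p\to\kappa_a,\qquad \sigma^2+\frac{\|\hat\beta-\beta\|^2}n\to\rho\tau_a^2,\qquad \sigma^2+\frac{\langle\hat\beta-\beta,\hat\beta'-\beta\rangle}n\to K_{ab}.$$

The last two quantities in (b) are second moments of out-of-sample residuals. Hence $\tau_a$, $\theta_a$ and $K$ can be estimated from a validation set, without knowing $\pi$ or $\sigma$.

**COROLLARY 3.1. (OPTIMAL SCORE)** *The statistic $Y_*=\sum_aw_aY_a$ has the form $B+\sqrt{q(\Lambda)}Z$ and is sufficient for $B$. If $\pi$ is symmetric, then at every false positive rate, no function of the limiting selection probabilities has a higher true positive rate than the score (3.3).*

A grid is therefore worth one Gaussian observation of each coefficient, with variance $q(\Lambda)$. To say how small this variance can be, we introduce two benchmarks.

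**DEFINITION 1. (RESCALED THRESHOLDING)** *For $\alpha,q>0$, let*

$$R_\alpha(q)=\min_{s\in\mathbb R}\ \mathbb E\big(s\,\eta(B+\sqrt qZ;\alpha\sqrt q)-B\big)^2.$$

*With $\sup\emptyset=0$, define*

$$q_\alpha=\sup\{q>0:q\le\sigma^2+R_\alpha(q)/\delta\},\qquad \delta_*=\inf_{\alpha>0}\ \sup_{q>0}\ R_\alpha(q)/q .$$

For $\sigma>0$, let $q_{\rm AMP}$ be the largest solution of $q=\sigma^2+\operatorname{mmse}(q)/\delta$, where $\operatorname{mmse}(q)=\mathbb E\operatorname{Var}(B\mid B+\sqrt qZ)$. This is the noise variance reached by Bayes-AMP, which is optimal among first-order methods [4].

A *window* is a nonempty bounded open set of tuning pairs.

**THEOREM 3.2. (INFORMATION IN A WINDOW)** *Let $q_\infty$ be the infimum of $q(\Lambda)$ over all finite grids.*

*(a) For every window $U$, $q(\Lambda)\to q_\infty$ as the mesh of a grid $\Lambda\subset U$ tends to zero.*

*(b) For every $\alpha>0$, $q_\infty\le q_\alpha$. In particular, $q_\infty\le\sigma^2/(1-\delta_*/\delta)$ if $\delta>\delta_*$.*

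*(c) If $\sigma>0$, then $q_\infty>q_{\rm AMP}$.*

By (a), fits on between 49% and 50% of the data carry as much information as all fits together, and so do fits on less than 1%. The debiased full-sample Lasso has the noise variance $\tau^2$ given by (3.1) with $\rho=1$ [1]. Taking $s=1$ and $\alpha=\theta/\tau$ gives $q_\alpha\le\tau^2$, by the monotonicity in (A.1). Thus any window is at least as informative as the optimally tuned thresholded Lasso studied in [22].

The freedom to take $s>1$ leads to our main result.

**THEOREM 3.3. (RECOVERY BEYOND DONOHO–TANNER)** *For every $\pi$ as in Section 2,*

$$\varepsilon\le\delta_*<\delta_{\rm DT}.$$

*Let $\sigma=0$, $\delta>\delta_*$ and $\gamma>0$.*

*(a) For every window $U$ and every sufficiently fine grid $\Lambda\subset U$, there are an iteration number and a threshold, independent of $n$ and $p$, for which Algorithm 1 makes at most $\gamma p$ errors with probability tending to one.*

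*(b) The same holds for the unsigned score if $U$ is a sufficiently small neighborhood of any given tuning pair.*

*(c) If $\gamma$ is small enough, then with probability tending to one, $\beta$ is the unique minimizer of $\|b_{\hat S^c}\|_1$ subject to $Xb=y$.*

The next theorem shows that the gain is unavailable to top-k scores.

**THEOREM 3.4. (THRESHOLD OF TOP-k SCORES)** *Let $\sigma=0$ and $0<\rho_0\le\rho_1<1$.*

*(a) If $\rho_1\delta<\delta_{\rm DT}$, there is $c>0$ with the following property. For every finite grid in $(0,\infty)\times[\rho_0,\rho_1]$, with probability tending to one, every rule that thresholds a nondecreasing function of $(\Pi_j^a)_{a\in\Lambda}$ makes at least $cp$ errors.*

*(b) If $\rho_1\delta>\delta_{\rm DT}$, then for every $\gamma>0$, thresholding $\Pi_j^a$ at a suitable single pair $a=(\lambda,\rho_1)$ makes at most $\gamma p$ errors with probability tending to one.*

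Part (a) covers every $k$ and every threshold, including those chosen by cross-validation.

## 4 Case Study

We now evaluate the gain for a class of coefficient distributions that includes the Gaussian one used in [23].

**PROPOSITION 4.1.** *Let the nonzero coefficients have a fixed symmetric, log-concave, sub-Gaussian density. Then $\delta_*\le(1+o(1))\,\varepsilon\log(1/\varepsilon)$ as $\varepsilon\to0$.*

Table 1 collects the resulting sample sizes. It concerns noiseless recovery with an arbitrarily small fraction of errors, with the limit $\varepsilon\to0$ taken last.

Table 1: Sample sizes for $s=\varepsilon p$ nonzero coefficients.

| Method | Threshold for $n/p$ | Sparse limit of $n$ |
|---|---|---|
| Top-k stability selection on half-samples | $2\delta_{\rm DT}$ | $4s\log(p/s)$ |
| $\ell_1$ minimization on the full sample | $\delta_{\rm DT}$ | $2s\log(p/s)$ |
| Extrapolated score, $0.49<\rho<0.5$ | at most $\delta_*$ | at most $s\log(p/s)$ |

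## 5 Conclusion

Top-k stability selection rests on the idea that several tuning parameters reveal more than one. We have shown that this holds in a strong form. The selection probabilities of the ordinary Lasso determine the support in a regime where $\ell_1$ minimization fails, although no monotone score can extract it.

The results concern the information in the selection probabilities. The proof gives no useful bound on the grid size, the weights or the iteration number, and these may be very large. It also needs the subsample fraction to vary, however slightly. We have not shown that $\delta_*$ is the exact threshold. Quantitative bounds, correlated features and the logistic loss remain open.

## Appendix A: Proof of Theorem 3.1

Write $q_0=\sigma^2+\mathbb EB^2/\delta$ and $r(x,\alpha)=\mathbb E(\eta(x+Z;\alpha)-x)^2$. We have $\partial_xr=2xP(|x+Z|\le\alpha)$. So $r$ increases strictly with $|x|$ from $T(\alpha)$ to $1+\alpha^2$, and $r\le T(\alpha)+x^2$. The function $T$ decreases from 1 to 0, has $T'(0)<0$, and satisfies $T(\alpha)<P(|Z|>\alpha)$ for $\alpha>0$.

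With $\theta=\alpha\tau$, the first equation in (3.1) reads $J(\tau,\alpha)=\rho\delta$, where

$$(\mathrm A.1)\qquad J(\tau,\alpha):=\frac{\delta\sigma^2}{\tau^2}+\mathbb E\,r(B/\tau,\alpha)\le T(\alpha)+\frac{\delta q_0}{\tau^2}.$$

The function $J$ decreases strictly in $\tau$, from $J(0,\alpha)$ to $T(\alpha)$. Here $J(0,\alpha)=\infty$ if $\sigma>0$, and $J(0,\alpha)=M(\alpha)$ if $\sigma=0$.

**LEMMA A.1.** *The system (3.1) has a solution for every tuning pair. The map $\Psi_{ab}$ sends $[-\tau_a\tau_b,\tau_a\tau_b]$ into itself and has Lipschitz constant at most $\kappa_a/\delta<\rho_a$.*

*Proof:* Let $(\alpha_0,\infty)$ be the maximal interval of positive $\alpha$ on which $T(\alpha)<\rho\delta<J(0,\alpha)$. On it, the equation $J=\rho\delta$ defines a continuous $\tau(\alpha)$, and (3.1) defines a continuous $\lambda(\alpha)$. As $\alpha\to\infty$, we have $\tau^2\to q_0/\rho$, $\kappa\to0$ and $\lambda\to\infty$. As $\alpha\downarrow\alpha_0$, there are three cases.

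- If $\alpha_0>0$ and $T(\alpha_0)=\rho\delta$, then $\tau\to\infty$ and $\kappa\to P(|Z|>\alpha_0)>\rho\delta$, so $\lambda$ becomes negative.
- If $\alpha_0>0$ and $J(0,\alpha_0)=\rho\delta$, then $\tau\to0$ and $\lambda\to0$.
- If $\alpha_0=0$, then $\rho\delta\ge1$, so $\tau^2(1-T(\alpha))\le\delta q_0$ and $\lambda\le\alpha\tau\to0$.

Hence every $\lambda>0$ is attained.

Cauchy–Schwarz gives $|\Psi_{ab}|\le\sqrt{\rho_a\rho_b}\,\tau_a\tau_b$, which also yields the bound on $v_a$. Gaussian integration by parts gives $\Psi_{ab}'(k)=\delta^{-1}P(|B+H|>\theta_a,\,|B+H'|>\theta_b)\le\kappa_a/\delta$. $\square$

**LEMMA A.2.** *Let $\rho\in(0,1]$ and $\delta'<\rho\delta$. There is $C$ such that, with probability tending to one, for all $\Delta\in\mathbb R^p$ and all sets $A$ with $|A|\le\delta'p$,*

$$\|\Delta\|\le C\big(\|X_I\Delta\|+\|\Delta_{A^c}\|_1/\sqrt p\big).$$

*Proof:* This is a standard net argument. Fix $\delta''\in(\delta',\rho\delta)$. With probability tending to one, $\|X\|\le C_1$. For a fixed unit vector $x$, $P(\|X_Ix\|\le2\zeta)\le(C_2\zeta)^{|I|}$. The unit vectors with at most $\delta''p$ nonzero entries have a $\zeta/C_1$-net of size at most $2^p(3C_1/\zeta)^{\delta''p}$. For small fixed $\zeta$, a union bound gives $\|X_Ix\|\ge\zeta$ for all these vectors.

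Apply this to the part of $\Delta$ supported on $A$ and on the $\lfloor(\delta''-\delta')p\rfloor$ largest remaining entries. The rest of $\Delta$ has norm $O(\|\Delta_{A^c}\|_1/\sqrt p)$. $\square$

Consider finitely many fits, indexed by $i$, on independent subsamples $I_i$. Their tuning pairs may coincide. Let $D_i=\operatorname{diag}(\mathbf 1_{I_i})/\rho_i$. Start from $r_i^{-1}=0$ and vectors $h_i^0\sim\mathcal N(0,\tau_i^2I_p)$ independent of everything else, and iterate

$$x_i^t=\eta(\beta+h_i^t;\theta_i),\qquad r_i^t=y-Xx_i^t+\frac{\kappa_i}\delta D_ir_i^{t-1},\qquad h_i^{t+1}=X^TD_ir_i^t+x_i^t-\beta .$$

Conditionally on $\beta$, $z$, the $D_i$ and the $h_i^0$, this is a matrix-valued AMP with Lipschitz nonlinearities. The state evolution theorem [9, Theorem 1 and Section 3.3] takes the following form for it.

**LEMMA A.3. (STATE EVOLUTION)** *Over any fixed number of steps, the empirical law of $(\mathbf 1\{\beta_j\ne0\},\beta_j,(h^t_{ij})_{i,t})$ converges in probability, with second moments, to that of $(\mathbf 1\{B\ne0\},B,(H_i^t)_{i,t})$. The $H_i^t$ are jointly Gaussian, centered and independent of $B$, and the $H_i^0$ are independent of the later ones. Moreover,*

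$$\mathbb EH_i^{t+1}H_{i'}^{t'+1}=\lim\frac{\langle D_ir_i^t,D_{i'}r_{i'}^{t'}\rangle}n=m_{ii'}\,\Psi_{ii'}\big(\mathbb EH_i^tH_{i'}^{t'}\big),$$

*where $m_{ii'}=\lim n^{-1}\operatorname{tr}(D_iD_{i'})$ equals $1/\rho_i$ for $i=i'$ and 1 otherwise.*

By (3.1), the variance of $H_i^t$ stays equal to $\tau_i^2$. The empirical Onsager coefficients used in [9] therefore converge to the constants $\kappa_i/\delta$ and 1 used here. Replacing them changes each iterate by $o(\sqrt n)$.

**Proof of Theorem 3.1 (Limit Law):**

By Lemmas A.1 and A.3, $\mathbb EH_i^tH_{i'}^t\to K_{ab}$ for distinct fits at $a$ and $b$. Also $\mathbb EH_i^tH_i^{t+1}\to\tau_a^2$, since $\Psi_{aa}/\rho_a$ is a contraction with that fixed point.

Drop the index $i$. Call a vector *small* if its norm divided by $\sqrt p$ vanishes in probability as $n\to\infty$ and then $t\to\infty$. Then $x^{t+1}-x^t$ and $D(r^{t+1}-r^t)$ are small.

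The vector $\xi=(\beta+h^{t+1}-x^{t+1})/\theta$ is a subgradient of $\|\cdot\|_1$ at $x^{t+1}$, and $\theta\xi-X^TDr^t$ is small. Since $D^2=D/\rho$, equation (3.1) gives

$$X^TD(y-Xx^{t+1})=X^TD\Big(r^{t+1}-\frac\kappa{\rho\delta}r^t\Big)=\lambda\xi+e,$$

with $e$ small. The fit satisfies $X^TD(y-X\hat\beta)=\lambda\hat\xi$ for a subgradient $\hat\xi$ at $\hat\beta$. With $\Delta=\hat\beta-x^{t+1}$, it follows that

$$(\mathrm A.2)\qquad X^TDX\Delta+\lambda(\hat\xi-\xi)=e.$$

Let $A=\{j:|\beta_j+h_j^{t+1}|>(1-\zeta)\theta\}$. Since $\kappa<\rho\delta$, we can fix $\zeta>0$ and $\delta'<\rho\delta$, independent of $t$, so that $|A|\le\delta'p$ with probability tending to one. Each product $(\hat\xi_j-\xi_j)\Delta_j$ is nonnegative, and it is at least $\zeta|\Delta_j|$ for $j\notin A$. Taking the inner product of (A.2) with $\Delta$ gives

$$\rho^{-1}\|X_I\Delta\|^2+\lambda\zeta\|\Delta_{A^c}\|_1\le\|e\|\|\Delta\|.$$

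Lemma A.2 now yields $\|\Delta\|\le C\big(\sqrt{\|e\|\|\Delta\|}+\|e\|\|\Delta\|/\sqrt p\big)$, so $\Delta$ is small. By (A.2), $\hat\xi-\xi$ is small too.

Thus $\hat u=\hat\beta+\theta\hat\xi$ differs from $\beta+h^{t+1}$ by a small vector, and $\hat\beta=\eta(\hat u;\theta)$. The vectors $\hat u_i$ converge jointly in empirical law to variables $B+H_i$, where the Gaussian $H_i$ have variances $\tau_a^2$ and covariances $K_{ab}$. These limits have no atoms, so the signs of the fits converge jointly as well. This proves (b). The argument applies to any solution of (3.1), and (b) determines $\tau$ and $\kappa$, so the solution is unique.

For (a), take $m$ fits at each pair. The averages of the $H_i$ have covariance $K+\operatorname{diag}(v_a)/m$ for every $m$, so $K$ is positive semidefinite. We may therefore write $H_i=G_a+\sqrt{v_a}Z_i$ with independent standard Gaussians $Z_i$. The observed frequencies are within mean square $1/m$ of $\Pi_j^a$ and $\bar\Pi_j^a$. Their limits are within mean square $1/m$ of $\psi_a(Y_a)$ and $\chi_a(Y_a)$. Letting $m\to\infty$ completes the proof. $\square$

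**Proof of Corollary 3.1:** The minimizer satisfies $Kw=q(\Lambda)\mathbf 1$. Hence $Y-Y_*\mathbf 1=G-(w^TG)\mathbf 1$ is independent of $(B,Y_*)$, which proves sufficiency. If $q=q(\Lambda)=0$, then $Y_*=B$. If $q>0$ and $\pi$ is symmetric, the likelihood ratio of $B\ne0$ against $B=0$ at $Y_*=x$ is $\mathbb E[\cosh(Bx/q)e^{-B^2/2q}\mid B\ne0]$. This increases with $|x|$, so the Neyman–Pearson lemma applies. $\square$

## Appendix B: Proof of Theorem 3.2

We first write $K$ as the Gram matrix of vectors that depend analytically on the thresholding function.

Let $\mathcal H_q$ be the Hilbert space of sequences $c=(c_d)_{d\ge0}$ in complex $L^2(\pi)$ with

$$\|c\|_q^2=\sum_{d\ge0}\frac{q^d}{d!}\|c_d\|^2<\infty .$$

Let $\iota$ be the sequence with $\iota_0(b)=b$ and $\iota_d=0$ for $d\ge1$. For a function $f$, put $F(b)=\mathbb Ef(b+\sqrt qZ)$ and $c[f,q]=(F^{(d)})_{d\ge0}$. Up to normalization, these are the Hermite coefficients of $f(b+\sqrt qZ)$.

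Parseval's identity gives $\|c[f,q]\|_q^2=\mathbb E|f(B+\sqrt qZ)|^2$. Let $c=c[f,q]$ and $\tilde c=c[\tilde f,\tilde q]$ be real. Let $H,\tilde H$ be jointly Gaussian, centered and independent of $B$, with variances $q,\tilde q$ and covariance $k$. Mehler's formula gives

$$(\mathrm B.1)\qquad \mathbb E\big[(f(B+H)-B)(\tilde f(B+\tilde H)-B)\big]=\sum_{d\ge0}\frac{k^d}{d!}\big\langle(c-\iota)_d,(\tilde c-\iota)_d\big\rangle .$$

**LEMMA B.1.** *There is a map $g$ into a Hilbert space, defined at every $c$ that satisfies $\sigma^2+\|c-\iota\|_q^2/\delta\le q$ for some $q>0$, with the following properties.*

*(i) For each such $q$, $\|g(c)\|^2\le q$.*

*(ii) The map $g$ is holomorphic on the ball $\mathcal B_q=\{c\in\mathcal H_q:\sigma^2+\|c-\iota\|_q^2/\delta<q\}$.*

*(iii) For real $c,\tilde c$, the vectors $g(c),g(\tilde c)$ are real and $\langle g(c),g(\tilde c)\rangle=\lim_hk_h$, where $k_0=0$ and*

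$$k_{h+1}=\sigma^2+\frac1\delta\sum_{d\ge0}\frac{k_h^d}{d!}\big\langle(c-\iota)_d,(\tilde c-\iota)_d\big\rangle .$$

*Proof:* A *tree* is either a noise leaf $\circ$, or a root with an ordered list $(\mathsf t_1,\dots,\mathsf t_d)$ of $d\ge0$ trees. Define

$$g_\circ=\sigma,\qquad g_{(\mathsf t_1,\dots,\mathsf t_d)}=(\delta\,d!)^{-1/2}\,(c-\iota)_d\otimes g_{\mathsf t_1}\otimes\dots\otimes g_{\mathsf t_d}.$$

Each $g_{\mathsf t}$ lies in a tensor power of $L^2(\pi)$. Let $g(c)$ be their orthogonal direct sum over all finite trees.

Let $\mathcal T_0=\emptyset$, and let $\mathcal T_{h+1}$ consist of $\circ$ and all lists of trees from $\mathcal T_h$. The sums $N_h=\sum_{\mathsf t\in\mathcal T_h}\|g_{\mathsf t}\|^2$ satisfy $N_{h+1}=\sigma^2+\|c-\iota\|_{N_h}^2/\delta$. By induction $N_h\le q$, which proves (i). The same computation for inner products proves (iii). Finally, $g$ is bounded on $\mathcal B_q$ and its coordinates are continuous polynomials, which proves (ii). $\square$

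Write $c(\tau,\theta)=c[\eta(\cdot;\theta),\tau^2]$ and $g_a=g(c(\tau_a,\theta_a))$. By (B.1), the recursion in (iii) is the iteration of $\Psi_{ab}$. Therefore

$$(\mathrm B.2)\qquad K_{ab}=\langle g_a,g_b\rangle .$$

**LEMMA B.2.** *Fix $q>0$ and write $v=\tau^2-q$. On $\{v>0\}$, the map $c(\tau,\theta)$ is real-analytic into $\mathcal H_q$ and Lipschitz in $(\sqrt v,\theta)$. It extends to an entire function of $\theta$, and*

$$\|c(\tau,\theta)\|_q\le C(1+|\theta|)\,e^{|\theta|^2/(2v)}\quad(\theta\in\mathbb C),\qquad \|c(\tau,\theta)\|_q\le Ce^{-\theta^2/(2(v+C_0))}\quad(\theta\ge1).$$

*Here $C_0$ depends only on $\pi$ and $q$, and $C$ is bounded for bounded $v$.*

*Proof:* We have $c(\tau,\theta)=c[f,q]$ with $f(x)=\mathbb E\,\eta(x+\sqrt vZ;\theta)$. It thus suffices to study $f$ in $L^2$ of the law of $W=B+\sqrt qZ$. The Lipschitz property holds in the supremum norm. Next,

$$x-f(x)=\theta\int_{-1}^1\Big(\int_{-\infty}^x\frac{e^{-(t-\theta u)^2/2v}}{\sqrt{2\pi v}}\,dt-\frac12\Big)du .$$

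The right side is holomorphic in $\theta\in\mathbb C$ and $\operatorname{Re}v>0$. It is bounded in $x$, locally uniformly in these parameters. For real $v$, its modulus is at most $3|\theta|e^{|\theta|^2/2v}$. This proves analyticity and the first bound.

For real $\theta>0$ and $\omega>0$,

$$|f(x)|\le\mathbb E(|x|+\sqrt vZ-\theta)_+\le\omega^{-1}e^{\omega|x|+v\omega^2/2-\omega\theta}.$$

Since $W$ is sub-Gaussian, $\|e^{\omega|W|}\|_2\le Ce^{C_0\omega^2/2}$. Taking $\omega=\theta/(v+C_0)$ proves the second bound. $\square$

Consider the open sets

$$\mathcal D=\Big\{(s,\tau,\theta)\in\mathbb R\times(0,\infty)^2:\ \sigma^2+\tfrac1\delta\mathbb E\big(s\,\eta(B+\tau Z;\theta)-B\big)^2<\tau^2\Big\}$$

and $\Omega=\{(\tau,\theta):(1,\tau,\theta)\in\mathcal D\}$. At a point of $\mathcal D$, we have $s\,c(\tau,\theta)\in\mathcal B_q$ for all $q$ slightly below $\tau^2$. By the two lemmas, $g(s\,c(\tau,\theta))$ is real-analytic on $\mathcal D$ and has norm at most $\tau$.

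In the coordinates $(\tau,\alpha)$, the set $\Omega$ is $\{J<\delta\}$. It is preserved by increasing $\tau$, and its points satisfy $T(\alpha)<\delta$. By (A.1), it contains all large $\tau$, uniformly over compact intervals of such $\alpha$. Hence $\Omega$ is connected.

The system (3.1) defines a continuous bijection from an open subset of $\Omega$ onto the set of tuning pairs. By invariance of domain, it is a homeomorphism.

**Proof of Theorem 3.2(a):**

Let $u$ be the point of smallest norm in the closed real affine hull of $\{g_a:a\in U\}$. By (B.2) and the continuity of $g_a$, $q(\Lambda)\to\|u\|^2$ as the mesh tends to zero. Define

$$\Phi(c)=\langle g(c),u\rangle-\|u\|^2 .$$

Minimality gives $\Phi(c(\tau_a,\theta_a))=0$ for $a\in U$. By analyticity and connectedness,

$$(\mathrm B.3)\qquad\Phi(c(\tau,\theta))=0\quad\text{on }\Omega .$$

Every affine combination of the $g_a$, over any grid, thus has inner product $\|u\|^2$ with $u$. Its norm is therefore at least $\|u\|$, and so $q_\infty=\|u\|^2$. $\square$

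**Proof of Theorem 3.2(b):**

Fix $q>q_0$, so that $0\in\mathcal B_q$. Near 0, expand $\Phi=\sum_{k\ge0}\Phi_k$ into continuous homogeneous polynomials on $\mathcal H_q$. We claim that the terms vanish separately:

$$(\mathrm B.4)\qquad\Phi_k(c(\tau,\theta))=0\quad\text{for all }k\ge0,\ \tau^2>q,\ \theta>0 .$$

For fixed $\tau^2>q$ and $\theta\to\infty$, the point $(\tau,\theta)$ eventually lies in $\Omega$, and $c(\tau,\theta)\to0$. So (B.3) gives $\Phi_0=0$.

Suppose that (B.4) holds in all degrees below $k$. Fix $\tau$ with $v=\tau^2-q>kC_0$, and consider the entire function $\phi(\theta)=\Phi_k(c(\tau,\theta))$. For large real $\theta$, (B.3) and the induction hypothesis give

$$\phi(\theta)=-\sum_{l>k}\Phi_l(c(\tau,\theta))=O\big(\|c(\tau,\theta)\|_q^{k+1}\big).$$

By Lemma B.2,

$$|\phi(\theta)|\le C(1+|\theta|)^ke^{A_1|\theta|^2}\quad(\theta\in\mathbb C),\qquad|\phi(\theta)|\le Ce^{-A_2\theta^2}\quad(\theta\ge0),$$

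where

$$A_1=\frac k{2v}<A_2=\frac{k+1}{2(v+C_0)}.$$

Choose $A\in(A_1,A_2)$. The function $\zeta\mapsto e^{A\zeta}\phi(\sqrt\zeta)$ is holomorphic and of exponential type in the upper half-plane. It is continuous up to the real axis and decays exponentially along that axis in both directions. By the Phragmén–Lindelöf principle, it becomes bounded after multiplication by $e^{iA'\zeta}$ for large $A'$.

The logarithm of the boundary modulus of a nonzero bounded holomorphic function is integrable against $d\zeta/(1+\zeta^2)$. Exponential decay contradicts this, so $\phi\equiv0$. We have shown this for all large $\tau$, and analyticity extends it to all $\tau^2>q$. This proves (B.4).

By (B.4) and homogeneity, $\Phi(s\,c(\tau,\theta))$ vanishes near every point $(0,\tau,\theta)$ with $\tau^2>q$. It therefore vanishes on the connected component of $\mathcal D$ that contains these points.

Fix $\alpha>0$, and let $s(\tau)$ be the minimizer defining $R_\alpha(\tau^2)$, which is continuous in $\tau$. The curve $(s(\tau),\tau,\alpha\tau)$, for $\tau^2>q_\alpha$, lies in $\mathcal D$. For large $\tau$, convexity in $s$ joins it to $(0,\tau,\alpha\tau)$ inside $\mathcal D$. Along the whole curve, then,

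$$\|u\|^2=\big\langle g\big(s(\tau)c(\tau,\alpha\tau)\big),u\big\rangle\le\tau\|u\| .$$

Letting $\tau^2\downarrow q_\alpha$ gives $q_\infty\le q_\alpha$. If $\sup_qR_\alpha(q)/q=\delta'<\delta$, then $q_\alpha\le\sigma^2/(1-\delta'/\delta)$. Taking the infimum over $\alpha$ gives the last assertion. $\square$

**Proof of Theorem 3.2(c):**

Write $q=q_{\rm AMP}$. Let $\eta_*(x)=\mathbb E[B\mid B+\sqrt qZ=x]$ and $g_*=g(c[\eta_*,q])$, so that $\|g_*\|^2\le q$. We first show that $\langle g_a,g_*\rangle=q$ for every $a$.

Increasing $\tau$ at fixed $\alpha$ preserves $\Omega$. Hence $\tau^2>\sigma^2+\operatorname{mmse}(\tau^2)/\delta$ for all $\tau\ge\tau_a$, and so $\tau_a^2>q$. The derivative formula for the mmse [10] gives $\operatorname{mmse}'(q)=\mathbb E\,\eta_*'(B+\sqrt qZ)^2$. This is at most $\delta$, because $q$ is the largest fixed point.

By (B.1), Gaussian integration by parts and Cauchy–Schwarz, the recursion for $\langle g_a,g_*\rangle$ is a contraction of $[-\tau_a\sqrt q,\tau_a\sqrt q]$, with constant at most $\sqrt{\kappa_a/\delta}$. At covariance $k=q$, the Lasso observation is the Bayes observation plus independent noise. The orthogonality property of conditional expectation then makes (B.1) equal to $\operatorname{mmse}(q)$. So the fixed point is $q$, as claimed.

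It follows that $\langle u,g_*\rangle=q$, and hence

$$\|u-g_*\|^2\le q_\infty-q .$$

It remains to show that $u\ne g_*$.

For the Lasso, $F''(x)$ is a multiple of $e^{-x^2/2\tau^2}\sinh(\theta x/\tau^2)$. Thus $h=F''$ satisfies $(\partial+x/\tau^2)^2h=\theta^2h/\tau^4$, and the four functions

$$(\mathrm B.5)\qquad h'',\quad xh',\quad x^2h,\quad h$$

are linearly dependent. Equivalently, all $4\times4$ minors of their matrix of Taylor coefficients at 0 vanish.

Each minor is a linear combination of monomials $c_{d_1}(0)\cdots c_{d_4}(0)$ with $d_i\ge2$. Consider the tree formed by a chain of four vertices with $d_1,\dots,d_4$ children, all other children being noise leaves. Since $\sigma>0$, the monomial is a fixed multiple of this coordinate of $g(c)$, evaluated at $(0,0,0,0)$. Since $\pi$ has an atom at 0, evaluation there is a bounded linear functional. Each minor is therefore a bounded linear functional that vanishes on all $g_a$, and hence on $u$.

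Suppose that $u=g_*$. Then the functions (B.5) are dependent for the entire function $h=\eta_*''*\mathcal N(0,q)$. The derivatives of $\eta_*$ are multiples of posterior cumulants, which grow at most polynomially because $\pi$ has an atom at 0. Gaussian convolution is injective on such functions, and

$$x\cdot\big(f*\mathcal N(0,q)\big)=(xf-qf')*\mathcal N(0,q).$$

Substituting $x-q\partial$ for $x$ acts invertibly on the span of $\partial^2,x\partial,x^2,1$. So the functions (B.5) are also dependent for $h=\eta_*''$.

Now $\eta_*=qL'/L$, where $L(x)=\mathbb Ee^{Bx/q-B^2/2q}$ is entire of order at most 2. If $L$ had no zero, Hadamard's theorem would make $B+\sqrt qZ$ Gaussian. Then $B$ would be Gaussian or constant, contrary to $0<\varepsilon<1$. Thus $L$ has a zero $x_0$, which is not real.

At $x_0$, the functions $h''$, $xh'$ and $h$ have poles of orders 5, 4 and 3. In a linear relation among (B.5), the first two coefficients must therefore vanish, and then so must the last two. This contradiction completes the proof. $\square$

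## Appendix C: Proofs of Theorem 3.3 and Proposition 4.1

**Proof of Theorem 3.3 (Recovery beyond Donoho–Tanner):**

Let $\alpha$ minimize $M$. Since $M'(0)<0$, we have $\alpha>0$. Taking $s=1$ gives

$$R_\alpha(q)/q\le\mathbb E\,r(B/\sqrt q,\alpha)<\delta_{\rm DT},$$

and the middle term decreases in $q$. It remains to treat $q\to0$.

Take $s=1+\xi\alpha\sqrt q$ with $\xi=\mathbb E|B|/\mathbb EB^2$. By dominated convergence, $\big(s\,\eta(B+\sqrt qZ;\alpha\sqrt q)-B\big)/\sqrt q$ converges in $L^2$. The limit is $\eta(Z;\alpha)$ on $\{B=0\}$ and $Z-\alpha\operatorname{sign}B+\alpha\xi B$ on $\{B\ne0\}$. Therefore

$$\limsup_{q\to0}\frac{R_\alpha(q)}q\le\delta_{\rm DT}-\alpha^2\frac{(\mathbb E|B|)^2}{\mathbb EB^2},$$

which proves $\delta_*<\delta_{\rm DT}$.

For any $\alpha$, the optimal $s$ tends to 1 as $q\to0$. Given $B=b\ne0$, the variance of the thresholded observation is $(1+o(1))q$. Fatou's lemma gives $\delta_*\ge\varepsilon$.

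(a) Theorem 3.2 gives $q_\infty=0$. Choose $t>0$ with $P(0<|B|\le3t)<\gamma/4$. For every sufficiently fine grid, $P(|Y_*-B|\ge t)<\gamma/4$. Outside an event of probability less than $\gamma/2$, we then have $|Y_*|<t$ if $B=0$ and $|Y_*|>2t$ if $B\ne0$.

Use the threshold $3t/2$. The score is continuous on $(-1,1)^\Lambda$, and each observed frequency has mean square error at most $1/m$. Theorem 3.1 gives the claim for large fixed $m$.

(b) Let $a_0$ be the given pair. The vectors $g_a$ are locally Lipschitz in $(\tau_a,\theta_a)$. By Dudley's entropy bound, $\mathbb E\max_{a\in\Lambda}|G_a-G_{a_0}|\to0$ as $U$ shrinks to $a_0$, uniformly over grids $\Lambda\subset U$.

The vector $g_{a_0}$ is nonzero, because soft thresholding is biased at every $b\neq0$. So $Y_{a_0}$ has a density. For small $U$, all the $Y_a$ therefore have the same sign with probability at least $1-\gamma/4$. On this event, the limit $|\sum_aw_a|Y_a||$ of the unsigned score equals $|Y_*|$, and the proof of (a) applies.

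(c) Apply Lemma A.2 with $\rho=1$, $\delta'=(\varepsilon+\delta)/2$ and $A=\hat S$, which is allowed for small $\gamma$. If $\beta+\Delta$ is a minimizer, then $X\Delta=0$ and

$$\|\Delta_{\hat S^c}\|_1\le2\|\Delta_{S\setminus\hat S}\|_1\le2\sqrt{\gamma p}\,\|\Delta\|\le2C\sqrt\gamma\,\|\Delta_{\hat S^c}\|_1 .$$

For $2C\sqrt\gamma<1$, this forces $\Delta_{\hat S^c}=0$. Lemma A.2 then gives $\Delta=0$. $\square$

**Proof of Proposition 4.1:**

Let $V$ have the given density. Put $\eta_t=\eta(V;t)$ and $p_t=P(|V|>t)$. When $p_t>0$, projecting $V-\eta_t$ on $\eta_t$ gives

$$\min_s\mathbb E(s\eta_t-V)^2=\mathbb E\min(V^2,t^2)-t^2\frac{(\mathbb E|\eta_t|)^2}{\mathbb E\eta_t^2}.$$

The density of $|V|$ is nonincreasing, so the first term is at most $t^2\big(p_t+(1-p_t)/3\big)$. Given $|V|>t$, the overshoot $|V|-t$ is nonnegative and log-concave, so its second moment is at most twice its squared mean. Thus $(\mathbb E|\eta_t|)^2/\mathbb E\eta_t^2\ge p_t/2$, and the minimum is at most $t^2/2$.

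For $t^2\ge2\mathbb EV^2$, the choice $s=0$ gives the same bound. For $t^2\le2\mathbb EV^2$, the optimal $s$ is bounded by a constant $s_0$, because $\operatorname{ess\,sup}V^2\ge3\mathbb EV^2$.

With $t=\alpha\sqrt q$, the triangle inequality now gives, for every $q$,

$$R_\alpha(q)/q\le s_0^2\,T(\alpha)+\varepsilon\big(\alpha/\sqrt2+s_0\big)^2 .$$

Take $\alpha^2=2\log(1/\varepsilon)$, for which $T(\alpha)\le e^{-\alpha^2/2}=\varepsilon$. $\square$

## Appendix D: Proof of Theorem 3.4

(a) We show that many null features have larger selection probabilities than many true features, at all tuning pairs simultaneously. Let $\Theta$ be the set of $(\tau,\theta)$ arising from $\lambda>0$ and $\rho\in[\rho_0,\rho_1]$, and write $\alpha=\theta/\tau$.

First we bound these parameters.

- Since $T(\alpha)<\rho_1\delta<\delta_{\rm DT}\le1$, the ratio $\alpha$ is bounded away from 0.
- If $\tau\to0$ along a sequence in $\Theta$, Fatou's lemma gives $\liminf J\ge\delta_{\rm DT}$. This contradicts $J\le\rho_1\delta$.
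- If $\tau\to\infty$, then (A.1) gives $P(|Z|>\alpha)\le\kappa<\rho\delta\le T(\alpha)+o(1)$. The last inequality keeps $\alpha$ bounded, which contradicts $T(\alpha)<P(|Z|>\alpha)$.

So on $\Theta$, $\tau$ stays in a compact subset of $(0,\infty)$ and $\theta$ is bounded away from 0.

Next we bound the Gaussian process. The part of $\Theta$ with bounded $\theta$ has compact closure in $\Omega$, so $g(c(\tau,\theta))$ is Lipschitz there. As $\theta\to\infty$, we have $\rho\tau^2\to q_0$, so eventually $\tau^2\ge q'>q>q_0$ for fixed $q$ and $q'$. In that range, Lemma B.2 shows that $c(\tau,\theta)$ is Lipschitz and exponentially small in $\theta$. Also, $g$ is Lipschitz near $0\in\mathcal B_q$.

The set of vectors $g_a$ therefore has polynomial covering numbers. Dudley's bound gives a constant $R$ with $\mathbb E\max_{a\in\Lambda}|G_a|\le R/2$ for every grid. Choose $b_0$ with $P(|B|<b_0\mid B\ne0)\ge1/2$, and put $t=R+b_0$. Markov's inequality gives

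$$(\mathrm D.1)\qquad P\big(\max_a|Y_a|<t\ \big|\ B\ne0\big)\ge1/4 .$$

Adjoin to $G$ the Gaussian variable $G_\infty$ that corresponds to the vector $g(0)$. Its variance is $q_0$, and Lemma B.1(iii) gives

$$\operatorname{Cov}(G_a,G_\infty)=\delta^{-1}\mathbb E\big[B\,(B-\eta(B+\tau_aZ;\theta_a))\big]\ge c_1>0$$

uniformly on $\Theta$. Indeed, this expectation is positive, continuous in $\tau$ and increasing in $\theta$.

The residuals $G_a^\perp=G_a-\operatorname{Cov}(G_a,G_\infty)G_\infty/q_0$ are independent of $G_\infty$. By Jensen's inequality, $\mathbb E\max_a|G_a^\perp|\le R/2$. Therefore

$$(\mathrm D.2)\qquad P\big(\min_aY_a>t\ \big|\ B=0\big)\ge\tfrac12P\big(G_\infty>(R+t)q_0/c_1\big)>0 .$$

By (D.1), (D.2) and Theorem 3.1, there is $c>0$, independent of the grid, for which the following holds with probability tending to one. At least $cp$ true features have $\Pi_j^a<\psi_a(t)$ for all $a$, and at least $cp$ null features have $\Pi_j^a>\psi_a(t)$ for all $a$. A monotone rule either misses the whole first group or selects the whole second group.

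(b) Take $\rho=\rho_1$. In the proof of Lemma A.1, $\alpha_0$ is now the largest root of $M(\alpha)=\rho\delta$. Convexity gives $M'(\alpha_0)>0$. As $\alpha\downarrow\alpha_0$, we have $\tau\to0$ and

$$\kappa\to(1-\varepsilon)P(|Z|>\alpha_0)+\varepsilon=M(\alpha_0)-\alpha_0M'(\alpha_0)/2<\rho\delta .$$

These values of $\alpha$ therefore correspond to positive penalties.

Given $B\ne0$, the mean of $\psi_a(Y_a)$ tends to 1. Given $B=0$,

$$1-\psi_a(Y_a)=P\big(|G_a+\sqrt{v_a}Z|\le\alpha\tau\ \big|\ G_a\big).$$

This stays bounded away from 0 in probability, because $K_{aa}\le\tau^2$ and $(1-\rho)\tau^2\le v_a\le\tau^2$. Choose a threshold close to 1, then choose $\alpha$ close to $\alpha_0$, and apply Theorem 3.1. $\square$
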